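\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\RB}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\tpe}{\theta^{\perp}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{An Elementary Proof of the Convergence Rates for Gradient Descent on the Edge of Stability in Overparametrised Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gradient descent (GD) can converge with step sizes beyond the classical stability threshold. For overparametrised least squares with one output, MacDonald, Min, Palma, Tarmoun, Xu and Vidal gave rates in three regimes: (a) subcritical, with linear convergence to a suboptimally flat minimum after a bounded transient; (b) critical, with convergence to the flattest minimum at rate $\Theta(t^{-1/2})$; and (c) supercritical, with linear convergence to an orbit of period two. Their argument uses a theorem from holomorphic dynamics, and a normal form which was later repaired by solving a singular partial differential equation. We give a short, self-contained proof of all three theorems that needs neither. An explicit quadratic substitution reduces GD to two scalar recursions, whose coefficients we leave variable. One trapping region serves all three regimes, which then follow from a monotone product, a convex combination and a contraction of an interval respectively. The proof adds no hypothesis, does not use analyticity, and gives the exact constants in the critical rate.
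\end{abstract}

\section{Introduction}

Gradient descent (GD) on an objective $\ell:\RB^p\to\RB$ with step size $\eta>0$ iterates the map
\begin{equation}
    \theta\mapsto\theta-\eta\nabla\ell(\theta).
\end{equation}
A minimiser at which the Hessian has largest eigenvalue $\lambda$, called the \emph{sharpness}, is linearly unstable once $\eta\lambda>2$. Neural networks are nevertheless often trained at or above this threshold, on the \emph{edge of stability} \cite{cohen}.

MacDonald et al.\ \cite{source} quantified this behaviour for least squares problems whose minimisers form a hypersurface $M$, on which the sharpness has a nondegenerate minimum $\lambda_*$. Their main result is a trichotomy \cite[Theorems 5.1--5.3]{source}, which gives the limit of GD and the rate of convergence according to the sign of $\alpha:=\eta\lambda_*-2$. The aim of this paper is a simpler proof of that trichotomy.

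The existing proofs \cite{source,sequel} begin by finding coordinates in which the motion orthogonal to $M$ has cubic coefficient exactly $1$. This is expensive. The required rescaling depends on the base point in $M$, and the base point moves, so the scale factor has to solve a singular partial differential equation (PDE) \cite{sequel}. We omit this step. In terms of the sharpness gap $g=\eta(\lambda-\lambda_*)$ and an explicit orthogonal coordinate $z$, one step of GD is exactly
\begin{equation}\label{eq:intro}
    g\mapsto(1-Az^2)\,g,\qquad z\mapsto-(1+\alpha+g-Bz^2)\,z,
\end{equation}
with coefficients $A$ and $B$ that change from step to step.

\begin{tcolorbox}
\centering
The rates do not require $A$ and $B$ to be constant. One-step inequalities, which tolerate variable positive coefficients, give all three.
\end{tcolorbox}

\myparagraph{Paper contributions} Under the assumptions of \cite{source}, with smoothness in place of analyticity, we:
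\begin{enumerate}[leftmargin=*]
    \item Derive \eqref{eq:intro} from Taylor's theorem, together with one trapping region valid in all three regimes.
    \item Deduce the three convergence theorems, each from one observation:
    \begin{enumerate}
        \item in the \emph{subcritical} regime, $z^2g^{-\gamma}$ does not decrease during the unstable phase, for an explicit $\gamma>0$;
        \item in the \emph{critical} regime, each step replaces $z^2/g$ by a convex combination of itself and a number close to a positive constant;
        \item in the \emph{supercritical} regime, $z$ enters a pair of intervals on which the limiting one-step map is a contraction.
    \end{enumerate}
    \item Obtain from (b) the exact asymptotic constants in the critical regime.
\end{enumerate}
No lemma of \cite{source} or \cite{sequel} is assumed. Beyond calculus on a hypersurface, we use only the tubular neighbourhood theorem, the Hopf--Rinow theorem and the contraction principle on an interval.

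\section{Related work}

\myparagraph{Earlier proofs of the three rates} The proof in \cite{source} starts from a normal form with unit cubic coefficient. Its subcritical and supercritical parts rest on an analysis of the fixed points of two-step maps. Its critical part complexifies the dynamics, obtains an invariant curve from the \'Ecalle--Hakim theory of parabolic germs (see \cite{arizzi}), and proves attraction first to that curve and then along it.

MacDonald and Vidal \cite{sequel} extend the theory to vector outputs and manifolds of flat minima. They report that one coordinate change in \cite{source} has a flawed proof, and they repair it by solving a singular PDE. This PDE is present even for one output and an isolated flat minimum. According to their account of the proofs \cite[Sections 1, 4 and 5]{sequel}, a Lyapunov function then replaces the invariant curve, while the other two regimes build on the arguments of \cite{source}. Removing analyticity, and making the supercritical basin independent of $\alpha$, are both due to \cite{sequel}. Their theorems are stated for initialisations near the flat minima, under the further hypothesis that a coefficient of the PDE has zero derivative there \cite[Assumption 3.5]{sequel}. Our proof needs no PDE, no such hypothesis and no expansion of a two-step map. It also covers the whole ball of initialisations in \cite[Theorem 5.1]{source}, and gives the two separate critical rates of \cite[Theorem 5.2]{source}.

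\myparagraph{GD with large learning rates} Describing the edge of stability by two scalars, an amplitude and a sharpness, goes back to Damian, Nichani and Lee \cite{damian}; Berthier \cite{berthier} gives a formal multiscale derivation. Drift along a manifold of minimisers towards lower sharpness appears in \cite{arora}, and orbits of period two are studied in \cite{chen}. Gan \cite{gan} treats convergence at the threshold through the first Lyapunov coefficient, without rates, near points where the sharpness has nonzero gradient along the manifold.

\myparagraph{Ideas taken from earlier work} From \cite{source} we take the tubular coordinates, the use of the invariant line to improve a remainder, and the descent estimate for the sharpness. The geometric summation that ends the subcritical proof, and the plan of entry followed by contraction in the supercritical proof, are also theirs. The quadratic substitution is the first step of the textbook reduction of a flip bifurcation \cite[Theorem 4.3]{kuznetsov}. Ratios and reciprocals of coordinates are classical tools at parabolic fixed points \cite{arizzi}. Both occur in \cite{source}, where the ratio measures the distance to the invariant curve. Our contribution is to arrange the argument so that neither the normalisation nor the curve is needed.

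\section{Theoretical setting}

\subsection{Notation}

A hypersurface $M\subset\RB^p$ carries the induced metric, with geodesic distance $d_M$, Riemannian gradient $\nabla_M$ and Riemannian Hessian $\nabla^2_M$. Euclidean derivatives are written $D^j$. Points of $M$, written $\theta^{\parallel}$ in \cite{source}, are written $x$ here. A prime denotes the value of a quantity after one step of GD, and a subscript $t$ its value after $t$ steps.

Constants in $O(\cdot)$, and thresholds in the phrase ``sufficiently small'', depend only on the data $f$, $y$, $\Ball$ introduced below. The notation $\Theta(\cdot)$ refers to $t\to\infty$, and its constants may also depend on the initialisation.

\subsection{Problem setting}

Let $p>1$, let $f:\RB^p\to\RB$ be continuous, let $y\in\RB$, and put
\begin{equation}
    \ell(\theta):=\tfrac12\big(f(\theta)-y\big)^2,\qquad M:=f^{-1}\{y\}.
\end{equation}
The following are Assumptions 3.1--3.4 of \cite{source}, without analyticity of $f$ and without uniqueness of geodesics.

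\begin{assumption}[Regularity]\label{ass:regular}
    The set $M$ is nonempty, $f$ is $C^\infty$ near $M$, and $\nabla f\neq0$ on $M$.
\end{assumption}

Thus $M$ is a closed hypersurface with unit normal $n:=\nabla f/\|\nabla f\|$. On $M$ one has $\nabla\ell=0$ and $\nabla^2\ell=\lambda\,nn^T$, where $\lambda:=\|\nabla f\|^2$ is the sharpness.

\begin{assumption}[Orthogonal stability]\label{ass:line}
    There is $x_*\in M$ such that $\nabla\ell(x_*+s\,n(x_*))$ is a multiple of $n(x_*)$ for all small $|s|$.
\end{assumption}

For $\eta>0$ and $x\in M$, define
\begin{equation}\label{eq:abc}
    a:=-\frac{\eta}{2}D^3\ell(x)[n,n,n],\qquad b:=-\frac{\eta}{6}D^4\ell(x)[n,n,n,n],\qquad c(\eta,x):=a^2+b.
\end{equation}

\begin{assumption}[Genericity]\label{ass:generic}
    One has $c(2/\lambda(x),x)>0$ for every $x\in M$.
\end{assumption}

\begin{assumption}[Strong convexity of $\lambda$]\label{ass:convex}
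    There are $r,\mu,L,\nu>0$ such that $x_*$ minimises $\lambda$ on $\Ball:=\{x\in M:d_M(x,x_*)\le r\}$, and
    \begin{equation}
        \mu I\preceq\nabla_M^2\lambda\preceq LI\ \text{ on }\Ball,\qquad \nabla^2_M\lambda(x_*)=\nu I.
    \end{equation}
\end{assumption}

Taking the ball closed loses nothing, since the Hessian bounds pass to the closure. If they hold on all of $M$, any finite $r$ may be used. We make all four assumptions from now on, and write
\begin{gather}
    \lambda_*:=\lambda(x_*),\qquad c_*:=c(2/\lambda_*,x_*),\qquad d:=d_M(x,x_*),\\
    \alpha:=\eta\lambda_*-2,\qquad g:=\eta(\lambda(x)-\lambda_*),\qquad e:=\eta\lambda(x)-2=\alpha+g.
\end{gather}
The point $x$ is linearly unstable exactly when $e>0$.

\section{A normal form for gradient descent with variable coefficients}

We work near the compact set $K:=\{(\eta,x):x\in\Ball,\ |e|\le1/2\}$, on which $\eta$ is bounded above and away from zero. Put $m:=1-\eta\lambda(x)=-(1+e)$, so that $m^2-m\ge3/4$ on $K$. For small $|z|$, our coordinates $(x,z)$ are given by
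\begin{equation}\label{eq:coords}
    \theta=x+(z+kz^2)\,n(x),\qquad k=k(\eta,x):=\frac{a}{m^2-m}.
\end{equation}

\begin{proposition}[One step of GD]\label{prop:step}
    For $(\eta,x)\in K$ and sufficiently small $|z|$,
    \begin{align}
        x'&=x-\frac{\eta}{2}z^2\,\nabla_M\lambda(x)+O(|z|^3d),\label{eq:xstep}\\
        z'&=-\big(1+e-B(\eta,x,z)\,z^2\big)z,\label{eq:zstep}
    \end{align}
    where $B$ is smooth near $K\times\{0\}$, and $B(\eta,x,0)=c(\eta,x)$ whenever $e=0$.
\end{proposition}

The proof is a Taylor expansion, given in Appendix \ref{app:normal}.

\myparagraph{Relation to the original coordinates} The orthogonal coordinate constructed in \cite[Theorem C.6]{source} is exactly
\begin{equation}\label{eq:dictionary}
    \tpe=\sqrt{c(\eta,x)}\;z.
\end{equation}
Since $\exp_x(v)=x+v+O(\|v\|^2)$, Equation \eqref{eq:xstep} is the parallel equation of \cite[Theorem 4.1]{source}. For small $|e|$, multiplying \eqref{eq:zstep} by $\sqrt{c(\eta,x')}$ gives the orthogonal equation of that theorem, except that the coefficient of $(\tpe)^3$ is
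\begin{equation}
    \frac{B(\eta,x,0)}{c}+\frac{(1+e)\eta}{4c^2}\langle\nabla_Mc,\nabla_M\lambda\rangle=1+O(|e|+d)
\end{equation}
rather than $1$. The correction need not vanish. For $f=\theta_1\theta_2$ and $y=1$ one has $c=9\eta^2/\lambda-2\eta/\lambda^2$, so the second term is nonzero wherever $e=0$ and $\nabla_M\lambda\ne0$. We therefore do not rescale, and use \eqref{eq:dictionary} only to translate conclusions.

\medskip
One hypothesis on the initialisation will cover all three regimes. Put $\kappa:=\frac12\min_{x\in\Ball}c(2/\lambda(x),x)>0$, and call $(\eta,x_0,z_0)$ \emph{$\delta$-admissible} if
\begin{equation}\label{eq:admissible}
    x_0\in\Ball,\qquad 0<|z_0|\le\delta,\qquad 0\le\eta\lambda(x_0)-2\le\kappa\delta^2.
\end{equation}

\begin{theorem}[Reduction to two scalar recursions]\label{thm:scalar}
    Let $\delta$ be sufficiently small and let $(\eta,x_0,z_0)$ be $\delta$-admissible. Then for all $t\ge0$ one has $x_t\in\Ball$, $0<|z_t|\le\delta$, $-\frac12\le e_{t+1}\le e_t$, and
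    \begin{equation}\label{eq:scalar}
        g_{t+1}=(1-A_tz_t^2)\,g_t,\qquad z_{t+1}=-(1+\alpha+g_t-B_tz_t^2)\,z_t.
    \end{equation}
    The coefficients satisfy $A_tz_t^2\le\frac14$, $B_tz_t^2\le\frac14$ and
    \begin{alignat}{2}
        &\frac{\eta\mu}{2}\le A_t\le\frac{2\eta L^2}{\mu},\qquad&&\kappa\le B_t\le2c(\eta,x_t),\label{eq:bounds}\\
        &A_t=\eta\nu+O(d_t+|z_t|),\qquad&&B_t=c_*+O(|\alpha|+d_t+|z_t|).\label{eq:limits}
    \end{alignat}
    If $\alpha\ge0$, then $d_t$ and both errors in \eqref{eq:limits} are $O(\delta)$.
\end{theorem}

\begin{proof}[Outline of proof]
    By \eqref{eq:xstep} and strong convexity, neither $d$ nor $g$ increases. The bound $|z|\le\delta$ persists because $v\mapsto(1+\kappa\delta^2-\kappa v^2)v$ maps $[0,\delta]$ into itself. Finally $e$ cannot fall far below zero, because $z$ then decays before $x$ can move much. Appendix \ref{app:normal} gives the full proof.
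\end{proof}

\section{Convergence theorems}

We now state the three theorems, which are proved in Appendix \ref{app:convergence}. After each we explain how it gives its counterpart in \cite{source}. By \eqref{eq:bounds} and compactness, the factor $\sqrt{c(\eta,x_t)}$ in \eqref{eq:dictionary} is bounded above and away from zero along every admissible orbit.

\subsection{Subcritical regime}

Here the initial point is at or beyond the stability threshold, but the flattest minimum is stable. The oscillation lowers the sharpness until the threshold is crossed, and then dies out.

\begin{theorem}\label{thm:sub}
    Let $\delta$ be sufficiently small and let $(\eta,x_0,z_0)$ be $\delta$-admissible, with $\eta<2/\lambda_*$. Let $C$ be any upper bound for $c(\eta,\cdot)$ on $\Ball$, and put $\gamma:=16C/(\eta\mu)$. Then there is an integer
    \begin{equation}\label{eq:tau}
        \tau\le\bigg\lceil\frac{1}{8Cz_0^2}\bigg(\frac{\lambda(x_0)-\lambda_*}{2/\eta-\lambda_*}\bigg)^{\gamma}\bigg\rceil
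    \end{equation}
    such that $\eta<2/\lambda(x_t)$ if and only if $t\ge\tau$. Put $\beta:=\eta\lambda(x_\tau)-1\in[\frac12,1)$. There is $x_\infty\in\Ball$ such that, for $t\ge\tau$,
    \begin{equation}\label{eq:subrate}
        |z_t|\le\beta^{t-\tau}|z_\tau|,\qquad\|x_t-x_\infty\|=O\bigg(\frac{z_\tau^2}{1-\beta^2}\,\beta^{2(t-\tau)}\bigg).
    \end{equation}
    The limit is suboptimally flat:
    \begin{equation}\label{eq:subopt}
        \lambda(x_\infty)-\lambda_*\ge\exp\bigg(-\frac{4\eta L^2}{\mu}\,\frac{z_\tau^2}{1-\beta^2}\bigg)\big(\lambda(x_\tau)-\lambda_*\big)>0.
    \end{equation}
\end{theorem}

Admissibility is the requirement in \cite[Theorem 5.1]{source} that $\tpe_0$ and $\eta-2/\lambda(x_0)$ be small. The condition $\tpe_0\neq0$ is implicit there, as points of $M$ are fixed by GD. Since $Cz_0^2\ge(\tpe_0)^2$ and $z_\tau^2=(\tpe_\tau)^2/c(\eta,x_\tau)$, we recover that theorem. We also recover its explicit form \cite[Theorem D.4]{source}, with $16$ and $8$ in place of $24$ and $6$.

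\subsection{Critical regime}

Here the flattest minimum lies exactly on the threshold. The ratio $z_t^2/g_t$ stays between two positive constants, and this makes $1/g_t$ grow linearly.

\begin{theorem}\label{thm:crit}
    Suppose that $\eta=2/\lambda_*$ and $\nu<c_*\lambda_*$. Let $\delta$ be sufficiently small and let $(\eta,x_0,z_0)$ be $\delta$-admissible. If $x_0\ne x_*$, then $d_t=\Theta(t^{-1/2})$ and $|z_t|=\Theta(t^{-1/2})$. More precisely,
    \begin{equation}\label{eq:constants}
        \lim_{t\to\infty}t\,z_t^2=\frac{\lambda_*}{2\nu},\qquad\lim_{t\to\infty}t\,d_t^2=\frac{\lambda_*(c_*\lambda_*-\nu)}{2\nu^2}.
    \end{equation}
    If $x_0=x_*$, then $x_t=x_*$ for all $t$ and $t\,z_t^2\to1/(2c_*)$.
\end{theorem}

At this step size every point near $(x_*,0)$ with $z_0\neq0$ is admissible, so we recover \cite[Theorem 5.2]{source}. The case $x_0=x_*$ is an evident exception to the lower bound on $d_t$ stated there.

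\subsection{Supercritical regime}

Here every point of $\Ball$ is unstable. The oscillation settles at an amplitude of order $\sqrt\alpha$, and drives $x_t$ to $x_*$ at a linear rate.

\begin{theorem}\label{thm:super}
    Let $\delta$ be sufficiently small and let $0<\alpha<\kappa\delta^2$. Then GD has an asymptotically stable orbit $\{(x_*,\xi_+),(x_*,\xi_-)\}$ of period two, with
    \begin{equation}\label{eq:amplitude}
        \xi_\pm=\pm\sqrt{\alpha/c_*}+O(\alpha).
    \end{equation}
    Put $\rho:=\sqrt{\alpha/(2c_*)}$ and $C_3:=\min\{1/8,\ \mu/(4c_*\lambda_*)\}$. For every $\delta$-admissible initialisation and all $t\ge T:=\lceil8\alpha^{-1}\log\max\{1,\rho/|z_0|\}\rceil$,
    \begin{equation}\label{eq:superrate}
        d_t+|z_t-\xi_{\operatorname{sign}z_t}|=O\big(\delta^3\alpha^{-1}(1-C_3\alpha)^{t-T}\big).
    \end{equation}
\end{theorem}

Since $c(\eta,x_*)=c_*+O(\alpha)$, the orbit is $\tpe=\pm\sqrt\alpha+O(\alpha)$ in the coordinate \eqref{eq:dictionary}, and this smooth change of coordinate preserves the rate. Given any $C_1,C_2>0$, all points with $0<|\tpe_0|\le C_1\sqrt\alpha$ and $d_0\le C_2\sqrt\alpha$ are admissible once $\alpha$ is small. We thus recover \cite[Theorem 5.3]{source}.

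\section{Limitations, discussion and conclusion}

\myparagraph{Scope} Like the theorems of \cite{source}, ours concern one output, an isolated flattest minimum and initialisations close to $M$. We do not treat the more general setting of \cite{sequel}. Whether a particular model satisfies the assumptions is a separate question, addressed for deep scalar factorisation in \cite[Appendix B]{source}.

\myparagraph{The unit cubic coefficient} We do not construct coordinates in which the cubic coefficient is exactly $1$; for those, see \cite{sequel}. Our conclusion is that the three convergence theorems of \cite{source} do not depend on having them.

\myparagraph{Role of the assumptions} The invariant line is used once, to obtain the factor $d$ in \eqref{eq:xstep}. The isotropy of $\nabla_M^2\lambda(x_*)$ matters only in the critical regime. There the condition $\nu<c_*\lambda_*$ has a direct meaning: it makes the weight in the convex combination \eqref{eq:convex} positive.

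\appendix

\section{Differential geometry background}\label{app:geometry}

Everything in this section is standard. We quote two theorems from \cite{lee}.

By the tubular neighbourhood theorem, $(x,s)\mapsto x+s\,n(x)$ is a diffeomorphism from a neighbourhood of $M\times\{0\}$ onto a neighbourhood of $M$. Write its inverse as $(\pi,S)$. Differentiating $\theta=\pi(\theta)+S(\theta)\,n(\pi(\theta))$, and using that $Dn$ takes tangent values, gives
\begin{equation}\label{eq:tube}
    \nabla S(\theta)=n(\pi(\theta)),\qquad D\pi(x)=P_x\quad(x\in M),
\end{equation}
where $P_x$ is the orthogonal projection onto $T_xM$.

Since $M$ is closed in $\RB^p$, it is complete. By the Hopf--Rinow theorem, $\Ball$ is compact and each of its points is joined to $x_*$ by a minimising geodesic, which lies in $\Ball$.

\begin{lemma}\label{lem:geometry}
    For $x\in\Ball$, put $G:=\nabla_M\lambda(x)$ and $\Delta:=\lambda(x)-\lambda_*$. Then
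    \begin{gather}
        \tfrac{\mu}{2}d^2\le\Delta\le\tfrac{L}{2}d^2,\qquad 2\mu\Delta\le\|G\|^2\le L^2d^2,\label{eq:global}\\
        \Delta=\tfrac{\nu}{2}d^2+O(d^3),\qquad\|G\|^2=\nu^2d^2+O(d^3).\label{eq:local}
    \end{gather}
    Moreover there is $v\in T_xM$ with $\|v\|=d$ and $\langle G,v\rangle\ge\mu d^2$ such that
    \begin{equation}\label{eq:distance}
        d_M(x+h,x_*)^2\le d^2+2\langle v,h\rangle+O(\|h\|^2)
    \end{equation}
    for all sufficiently small $h\in\RB^p$ with $x+h\in M$.
\end{lemma}

\begin{proof}
    Let $\omega:[0,1]\to\Ball$ be a minimising geodesic from $x_*$ to $x$, and let $v:=\dot\omega(1)$. Let $H(t)$ be the Hessian $\nabla_M^2\lambda(\omega(t))$, parallel transported along $\omega$ to $T_xM$. As $\nabla_M\lambda(x_*)=0$,
    \begin{equation}
        G=\int_0^1H(t)v\,dt,\qquad\Delta=\int_0^1(1-t)\langle H(t)v,v\rangle\,dt.
    \end{equation}
    Here $\mu I\preceq H(t)\preceq LI$ and $H(t)=\nu I+O(d)$. This gives $\langle G,v\rangle\ge\mu d^2$, the expansions \eqref{eq:local}, and all of \eqref{eq:global} except the lower bound on $\|G\|^2$. That bound follows from
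    \begin{equation}
        \Delta=\langle G,v\rangle-\int_0^1t\langle H(t)v,v\rangle\,dt\le\|G\|d-\frac\mu2d^2\le\frac{\|G\|^2}{2\mu}.
    \end{equation}

    The curve $t\mapsto\pi(\omega(t)+th)$ joins $x_*$ to $x+h$ in $M$, so $d_M(x+h,x_*)^2$ is at most its energy $\mathcal E(h):=\int_0^1\|\partial_t\pi(\omega(t)+th)\|^2dt$. By compactness, $\mathcal E$ is defined for all small $h\in\RB^p$ and has second derivatives bounded uniformly in $x$. We have $\mathcal E(0)=d^2$. Integrating by parts, and using that $\ddot\omega$ is normal to $M$,
    \begin{equation}
        D\mathcal E(0)[h]=2\int_0^1\big\langle\dot\omega,\partial_t(tP_{\omega(t)}h)\big\rangle\,dt=2\langle v,h\rangle.
    \end{equation}
    Taylor's theorem now gives \eqref{eq:distance}.
\end{proof}

\section{The normal form of gradient descent}\label{app:normal}

\begin{proof}[Proof of Proposition \ref{prop:step}]
    We first use the tubular coordinates $\theta=x+sn$. Differentiating $\lambda=D^2\ell[n,n]$ along a tangent vector $v$ gives
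    \begin{equation}
        \langle\nabla_M\lambda,v\rangle=D^3\ell[n,n,v]+2\lambda\langle n,Dn[v]\rangle=D^3\ell[n,n,v].
    \end{equation}
    Expand $\nabla\ell(x+sn)$ in $s$ and separate its normal and tangential parts. This gives $\theta'=x+\sigma n+h$, where
    \begin{equation}
        \sigma=ms+as^2+bs^3+O(s^4),\qquad h=-\frac\eta2s^2\nabla_M\lambda(x)+O(|s|^3)\in T_xM.
    \end{equation}
    At the point $x+\sigma n$, Equation \eqref{eq:tube} gives $\nabla S=n\perp h$ and $D\pi=P_x+O(|s|)$. Expanding $S$ and $\pi$ about that point, with $\|h\|=O(s^2)$, we get
    \begin{equation}\label{eq:tubestep}
        s'=ms+as^2+bs^3+O(s^4),\qquad x'=x-\frac\eta2s^2\nabla_M\lambda(x)+s^3R(\eta,x,s).
    \end{equation}
    These formulae hold for bounded $\eta$ and all $x$ in a neighbourhood of $\Ball$, and $R$ is smooth by Taylor's theorem with integral remainder. If $x=x_*$, then $\nabla_M\lambda(x)=0$, and $x'=x_*$ by Assumption \ref{ass:line}. Hence $R(\eta,x_*,s)=0$, and so $R=O(d)$.

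    Now substitute $s=z+kz^2$. Since $s^2=z^2+O(|z|^3)$ and $\|\nabla_M\lambda\|\le Ld$, we obtain \eqref{eq:xstep}. Next, $s'=z'+k(\eta,x')(z')^2$, where $z'=O(|z|)$ and $k(\eta,x')=k+O(z^2)$. Therefore
    \begin{equation}
        z'+k(z')^2=mz+(mk+a)z^2+(2ak+b)z^3+O(z^4).
    \end{equation}
    Our choice of $k$ gives $mk+a=km^2$, so the same equation holds with $mz+(2ak+b)z^3$ in place of $z'$. As $\zeta\mapsto\zeta+k\zeta^2$ has a Lipschitz inverse near $0$,
    \begin{equation}
        z'=mz+(2ak+b)z^3+O(z^4).
    \end{equation}
    This is valid near $K\times\{0\}$, so $B:=(z'-mz)/z^3$ extends smoothly to $z=0$ and \eqref{eq:zstep} holds. When $e=0$ we have $m=-1$ and $k=a/2$, so $B(\eta,x,0)=a^2+b=c(\eta,x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
    On the compact set where $x\in\Ball$ and $e=z=0$, we have $B=c\ge2\kappa$. Fix $\epsilon\in(0,\frac12]$ such that $\kappa\le B\le2c$ whenever $x\in\Ball$ and $|e|,|z|\le\epsilon$. Take $\delta$ small enough that $\delta\le\epsilon$ and $\kappa\delta^2\le\epsilon$. Every $\delta$-admissible point then lies in the region
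    \begin{equation}\label{eq:region}
        x\in\Ball,\qquad0<|z|\le\delta,\qquad|z|-\epsilon\le e\le\kappa\delta^2.
    \end{equation}
    We show that for small $\delta$, a step from this region satisfies the stated estimates and ends in the region.

    \emph{The distance.} Insert \eqref{eq:xstep} into \eqref{eq:distance}. In the notation of Lemma \ref{lem:geometry},
    \begin{equation}
        (d')^2\le d^2-\eta z^2\langle G,v\rangle+O(|z|^3d^2)\le\big(1-\eta\mu z^2+O(|z|^3)\big)d^2\le d^2,
    \end{equation}
    so $x'\in\Ball$.

    \emph{The sharpness.} The Euclidean gradient of $\lambda\circ\pi$ at $x$ is $G$. Hence \eqref{eq:xstep} gives $\Delta'=\Delta-\frac\eta2z^2\|G\|^2+O(|z|^3d^2)$. For $x\ne x_*$, dividing by $\Delta\ge\mu d^2/2$ yields
    \begin{equation}
        g'=(1-Az^2)g,\qquad A=\eta\,\frac{\|G\|^2}{2\Delta}+O(|z|).
    \end{equation}
    By Lemma \ref{lem:geometry}, the fraction lies in $[\mu,L^2/\mu]$ and equals $\nu+O(d)$. For $x=x_*$ we have $g'=g=0$, and we set $A:=\eta\nu$. This proves \eqref{eq:bounds} and \eqref{eq:limits} for $A$, and shows that $e-O(z^2)\le e'\le e$. For $B$ they follow from the choice of $\epsilon$ and from smoothness at $(2/\lambda_*,x_*,0)$. Both $Az^2$ and $Bz^2$ are $O(\delta^2)$, hence at most $\frac14$.

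    \emph{The amplitude.} The factor $1+e-Bz^2$ in \eqref{eq:zstep} is at least $\frac14$. Since $\kappa|z|(\delta+|z|)\le2\kappa\delta^2\le1$,
    \begin{equation}
        0<|z'|\le|z|+\kappa|z|(\delta^2-z^2)\le|z|+(\delta-|z|)=\delta.
    \end{equation}

    \emph{The lower bound on $e$.} If $e\ge-\epsilon/2$, then $e'-|z'|\ge-\epsilon/2-O(\delta)\ge-\epsilon$. Otherwise $|z'|\le(1-\epsilon/2)|z|$, and so
    \begin{equation}
        e'-|z'|\ge e-|z|+\tfrac{\epsilon}{2}|z|-O(z^2)\ge e-|z|\ge-\epsilon.
    \end{equation}

    Thus the region \eqref{eq:region} is forward invariant, and the estimates hold for all $t$. Finally, if $\alpha\ge0$, then $\alpha+g_t\le\kappa\delta^2$ bounds both $\alpha$ and $g_t$ by $\kappa\delta^2$, and $d_t=O(\delta)$ by \eqref{eq:global}.
\end{proof}

\section{Convergence theorems}\label{app:convergence}

In this section $u_t:=z_t^2$. We use the inequalities $\exp(-2v)\le1-v\le\exp(-v)$, valid for $0\le v\le\frac12$.

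\subsection{Subcritical regime}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
    Let $\tau\le\infty$ be the first $t$ with $e_t<0$. As $e_t$ is non-increasing, $e_t<0$ exactly when $t\ge\tau$. Since $g_0\ge-\alpha>0$, every $g_t$ is positive. Put $\Gamma_t:=(g_0/g_t)^\gamma$. By \eqref{eq:bounds} we have $\gamma A_t\ge8C\ge4B_t$. Hence for $t<\tau$, Equation \eqref{eq:scalar} gives
    \begin{equation}
        \frac{\Gamma_{t+1}}{\Gamma_t}=(1-A_tu_t)^{-\gamma}\ge\exp(8Cu_t),\qquad\frac{u_{t+1}}{u_t}\ge(1-B_tu_t)^2\ge\exp(-8Cu_t).
    \end{equation}
    The product $u_t\Gamma_t$ therefore does not decrease before time $\tau$, and
    \begin{equation}
        \Gamma_{t+1}-\Gamma_t\ge8Cu_t\Gamma_t\ge8Cu_0\qquad(t<\tau).
    \end{equation}
    For $t<\tau$ we also have $g_t\ge|\alpha|$, so $1+8Cu_0t\le\Gamma_t\le(g_0/|\alpha|)^\gamma$. Thus $\tau$ is finite, and taking $t=\tau-1$ gives \eqref{eq:tau}.

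    For $t\ge\tau$ we have $0<1+e_t-B_tu_t\le1+e_\tau=\beta$, so $|z_{t+1}|\le\beta|z_t|$. By \eqref{eq:xstep}, $\|x_{t+1}-x_t\|=O(u_t)$, and summing a geometric series gives the limit $x_\infty$ and \eqref{eq:subrate}. Finally,
    \begin{equation}
        \frac{\lambda(x_\infty)-\lambda_*}{\lambda(x_\tau)-\lambda_*}=\prod_{t\ge\tau}(1-A_tu_t)\ge\exp\Big(-2\sum_{t\ge\tau}A_tu_t\Big)\ge\exp\bigg(-\frac{4\eta L^2}{\mu}\,\frac{u_\tau}{1-\beta^2}\bigg),
    \end{equation}
    which is \eqref{eq:subopt}.
\end{proof}

\subsection{Critical regime}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
    Here $\alpha=0$, and the hypothesis says that $q:=2c_*-\eta\nu$ is positive. Suppose that $x_0\ne x_*$, so that every $g_t$ is positive. Put $w_t:=u_t/g_t$ and $N_t:=2+g_t-B_tu_t$. Squaring the second equation of \eqref{eq:scalar} gives $u_{t+1}=u_t\big(1+N_t(g_t-B_tu_t)\big)$. Divide by the first equation and use $w_tg_t=u_t$ to get
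    \begin{equation}
        w_{t+1}-w_t=u_t\,\frac{N_t-(N_tB_t-A_t)w_t}{1-A_tu_t}.
    \end{equation}
    Equivalently,
    \begin{equation}\label{eq:convex}
        w_{t+1}=(1-q_tu_t)\,w_t+q_tu_t\,\bar w_t,\qquad q_t:=\frac{N_tB_t-A_t}{1-A_tu_t},\quad\bar w_t:=\frac{N_t}{N_tB_t-A_t}.
    \end{equation}
    By \eqref{eq:limits}, $q_t=q+O(\delta)$ and $\bar w_t=2/q+O(\delta)$. For small $\delta$ we thus have $q_t\ge q/2$, $q_tu_t<1$ and $\bar w_t\in[1/q,3/q]$. So \eqref{eq:convex} is a convex combination, and by induction
    \begin{equation}
        \min\{w_0,1/q\}\le w_t\le\max\{w_0,3/q\}\qquad\text{for all }t.
    \end{equation}
    Consequently the increments
    \begin{equation}\label{eq:increments}
        \frac1{g_{t+1}}-\frac1{g_t}=\frac{A_tw_t}{1-A_tu_t}
    \end{equation}
    lie between two positive constants. Hence $g_t=\Theta(1/t)$ and $u_t=w_tg_t=\Theta(1/t)$, and $d_t^2=\Theta(1/t)$ by \eqref{eq:global}. This proves both rates.

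    We turn to the constants. Since $d_t$ and $z_t$ tend to $0$, \eqref{eq:limits} gives $A_t\to\eta\nu$ and $\bar w_t\to2/q$. Fix any closed interval of positive length centred at $2/q$. It eventually contains $\bar w_t$, and from then on \eqref{eq:convex} multiplies the distance from $w_t$ to the interval by at most $1-q_tu_t$ at each step. As $\sum_tq_tu_t=\infty$, it follows that $w_t\to2/q$. The increments \eqref{eq:increments} then tend to $2\eta\nu/q$, so
    \begin{equation}
        t\,g_t\to\frac{q}{2\eta\nu},\qquad t\,u_t\to\frac1{\eta\nu},\qquad t\,d_t^2\to\frac{q}{(\eta\nu)^2},
    \end{equation}
    where the last limit uses \eqref{eq:local}. Substituting $\eta=2/\lambda_*$ gives \eqref{eq:constants}.

    If $x_0=x_*$, then $g_t=0$ for all $t$, and $1/u_{t+1}-1/u_t=N_tB_t/(1-B_tu_t)^2$. These increments are at least $\kappa$, so $u_t\to0$. They therefore tend to $2c_*$, and $t\,u_t\to1/(2c_*)$.
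\end{proof}

\subsection{Supercritical regime}

\begin{proof}[Proof of Theorem \ref{thm:super}]
    Since $\alpha<\kappa\delta^2\le c_*\delta^2/2$, we have $\rho<\delta/2$. Put $I_+:=[\rho,\delta]$ and $I_-:=[-\delta,-\rho]$.

    \emph{Entry.} For small $\delta$, \eqref{eq:limits} gives $B_t\le\frac32c_*$. Hence $|z_{t+1}|\ge(1+\alpha-\frac32c_*z_t^2)|z_t|$. The right side is increasing in $|z_t|$ on $[0,\delta]$, and $\frac32c_*\rho^2=\frac34\alpha$. Therefore
    \begin{equation}\label{eq:entry}
        (1+\alpha/4)\min\{|z_t|,\rho\}\le|z_{t+1}|\le\delta.
    \end{equation}
    The sign of $z_t$ alternates, and $\log(1+\alpha/4)\ge\alpha/8$. So from time $T$ on, $z_t$ alternates between $I_+$ and $I_-$.

    \emph{The orbit.} On the invariant line $x=x_*$, GD is the map $\phi(z):=-(1+\alpha-B_*(z)z^2)z$, where $B_*(z):=B(\eta,x_*,z)$. Applying \eqref{eq:entry} to the admissible points $(x_*,z)$ shows that $\phi(I_\pm)\subset I_\mp$. On $I_\pm$, for small $\delta$,
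    \begin{equation}\label{eq:contraction}
        \Big|\frac{d\phi}{dz}\Big|=1+\alpha-\big(3c_*+O(\delta)\big)z^2\le1+\alpha-\tfrac52c_*\rho^2=1-\frac\alpha4.
    \end{equation}
    Thus $\phi\circ\phi$ is a contraction of $I_+$. Let $\xi_+$ be its fixed point and let $\xi_-:=\phi(\xi_+)$.

    To locate these two points, label them $\xi_1,\xi_2$ with $|\xi_1|\le|\xi_2|$. Since $\phi$ exchanges them,
    \begin{equation}
        B_*(\xi_1)\,\xi_1^2\le\alpha\le B_*(\xi_2)\,\xi_2^2,\qquad|\xi_2|\le(1+\alpha)|\xi_1|.
    \end{equation}
    As $B_*\ge\kappa$, both points are $O(\sqrt\alpha)$, and so $B_*(\xi_i)=c_*+O(\sqrt\alpha)$. The same inequalities now give $c_*\xi_i^2=\alpha(1+O(\sqrt\alpha))$, which is \eqref{eq:amplitude}.

    \emph{The rate.} For $t\ge T$ we have $A_tu_t\ge\eta\mu\rho^2/2\ge2C_3\alpha$, because $\eta>2/\lambda_*$. By \eqref{eq:scalar} and \eqref{eq:global},
    \begin{equation}\label{eq:ddecay}
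        d_t\le\sqrt{L/\mu}\;(1-C_3\alpha)^{t-T}d_T.
    \end{equation}
    Since $g_t=O(d_t^2)$, $d_t=O(\delta)$ and $B$ is smooth,
    \begin{equation}
        z_{t+1}-\phi(z_t)=-g_tz_t+\big(B_t-B_*(z_t)\big)z_t^3=O(\delta^2d_t).
    \end{equation}
    By \eqref{eq:contraction} and $2C_3\le\frac14$, the error $E_t:=|z_t-\xi_{\operatorname{sign}z_t}|$ therefore satisfies
    \begin{equation}
        E_{t+1}\le(1-2C_3\alpha)E_t+O(\delta^2d_t)\qquad(t\ge T).
    \end{equation}
    Iterate this using \eqref{eq:ddecay} and $\sum_{j=0}^{i-1}(1-2C_3\alpha)^{i-1-j}(1-C_3\alpha)^j\le(1-C_3\alpha)^i/(C_3\alpha)$. As $\delta^2/\alpha>1/\kappa$, we obtain
    \begin{equation}\label{eq:final}
        d_t+E_t=O\big(\delta^2\alpha^{-1}(1-C_3\alpha)^{t-T}(d_T+E_T)\big).
    \end{equation}
    This gives \eqref{eq:superrate}, since $d_T+E_T=O(\delta)$.

    Finally, \eqref{eq:amplitude} gives $\rho<|\xi_\pm|<\delta$ for small $\delta$. Together with $\alpha<\kappa\delta^2$, this makes every point near the orbit admissible with $T=0$. Equation \eqref{eq:final} then shows that the orbit is asymptotically stable.
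\end{proof}

\end{document}
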